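# Sampling Noise Alone Finds the Flattest Minima: A Theoretical Analysis of SGD with Learning Rate Warm-up

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampling noise of stochastic gradient descent (SGD) vanishes at interpolating minima, so existing proofs that SGD minimizes sharpness add label noise. We prove that raising the learning rate can take its place. We study single-sample SGD on smooth models with square loss under *balanced* sampling, a classical importance sampling rule that is uniform when the model gradients have equal norms. Under a non-resonance condition, SGD with warm-up follows the gradient flow of the Hessian trace along the manifold of minima. The trace stays at $2/\eta_t$, and the time-averaged noise aligns exactly with the Hessian. A linear warm-up of $T$ steps from the stability threshold achieves this with error $O(\sqrt{\log T/T})$. For diagonal linear networks, two-layer linear networks and networks with quadratic activation on generic data, a logarithmic warm-up takes SGD from almost every initialization arbitrarily close to the globally flattest minima. In particular, ordinary SGD recovers $s$-sparse vectors from $O(s\log(ed/s))$ random sign measurements at every initialization scale.

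## 1 Introduction

SGD on a loss $\mathcal L$ takes the form
$$\theta_{t+1}=\theta_t-\eta_t\big(\nabla\mathcal L(\theta_t)+\xi_t\big),$$
where the noise $\xi_t$ comes from sampling the data. A common explanation of its success is that this noise resembles the local curvature and therefore drives the iterates to flat minima. Both halves of this explanation are only partly proved.

**Noise geometry.** For square loss, Mori et al. [2] proposed the approximation
$$\Sigma(\theta)\approx 2\mathcal L(\theta)G(\theta),\tag{1}$$
where $\Sigma$ is the noise covariance and $G$ is the empirical Fisher matrix. Wang and Wu [1] proved versions of (1), in general up to constant factors, for particular models with Gaussian inputs. They also showed that linearized SGD escapes a minimum partly along flat directions. A two-dimensional example led them to hypothesize that this is how an increase of the learning rate leads to flatter regions. They left the general mechanism open.

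**Flat minima.** Stability analysis shows that a minimum which is mean-square stable for single-sample SGD has Hessian trace at most $2/\eta$ [3,4]. It does not say where SGD goes after leaving an unstable minimum, or whether it converges at all. That question has been answered when fresh noise is added to the labels. SGD then follows the gradient flow of the Hessian trace along the minima [5,6,7], and recovers sparse [7] and low-rank [8] targets from large initializations. Andriushchenko et al. [9] gave experimental evidence that large step sizes make sampling noise behave in the same way.

The obstacle to a proof is that sampling noise scales with the loss. It dies out below the stability threshold and grows exponentially above it. To travel a distance of order one near the minima, SGD must regulate its own noise through a diverging number of escapes.

### 1.1 Our contribution

We prove that this regulation takes place during warm-up.

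- **Alignment and sharpness reduction (Theorem 3.3).** For any smooth model, SGD tracks the gradient flow of the Hessian trace as long as that flow is non-resonant. It converges to an exact minimum with trace close to $2/\eta_\infty$. Summed over time, (1) becomes an asymptotically exact matrix identity. No assumption is made on the input distribution, and the sample need not be large.
- **Arbitrary initialization (Theorem 4.1).** The schedule $\eta_t=\min\{\nu\log(t+2),\bar\eta\}$ reaches the same limit from far away, without knowing when instability begins.
- **Global flatness and recovery (Theorem 5.2, Corollary 5.3).** For three standard over-parameterized models, non-resonance holds from almost every initialization. On generic data, SGD gets arbitrarily close to the smallest trace among all global minima.

To our knowledge, this is the first proof that sampling noise alone takes discrete-time SGD to globally flattest minima.

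The results are for batch size one, and they are exact for balanced sampling. Balanced sampling is uniform for diagonal linear networks with $\pm1$ inputs and for matrix sensing with orthogonal measurements. For other models it is importance sampling, and uniform sampling is covered when the imbalance is small.

### 1.2 Other related work

**Implicit bias of SGD noise.** For diagonal linear networks, Pesme et al. [10] and Even et al. [11] describe the limit of SGD through a trajectory-dependent effective initialization. Their convergence guarantees require step sizes below a problem-dependent bound, and do not give the flattest minimum. The closest global results are those of Li, Wang and Arora [7] and Stéphanovitch and Stromme [8], both with label noise. Our analysis of the limiting flow follows theirs, including the expanding-direction argument of [8]. Ding et al. [12] showed that flattest minima recover low-rank targets.

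**Edge of stability and warm-up.** Warm-up is observed to reduce sharpness [13], and a stochastic edge of stability governed by a trace is studied in [14]. For deterministic methods, unstable oscillations reduce the top Hessian eigenvalue [15,16,17]. Our Lyapunov function is modeled on the conserved quantity of Damian, Nichani and Lee [17]. Liao et al. [18] extend [17] to small gradient noise around one unstable eigendirection. In our regime the noise itself causes the instability, and all normal directions take part.

**Tools.** Balanced sampling is the rule of the randomized Kaczmarz method [19]. Steinerberger [20] studied its reflecting version for linear systems. Averaging by Poisson equations is standard in stochastic approximation [21].

## 2 Preliminaries

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm. Positive constants $c,C$ may change from line to line.

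**Problem setup.** Let $f_i(\theta)=f(x_i;\theta)$, $i\in[n]$, be $C^\infty$ functions of $\theta\in\mathbb R^p$. Put $r_i=f_i-y_i$, $\ell_i=r_i^2/2$, $g_i=\nabla f_i$, and
$$\mathcal L=\frac1n\sum_i\ell_i,\qquad G=\frac1n\sum_i g_ig_i^\top,\qquad S=\operatorname{tr}G .$$
Let $M$ be the set of zero-loss points at which $g_1,\dots,g_n$ are linearly independent. It is a manifold whose normal space $N_z$ is spanned by the $g_i(z)$. On $M$ the Hessian of $\mathcal L$ equals $G$, so we call $S$ the *sharpness*. The tangential part of $\nabla S$ is denoted by $\nabla_MS$.

**SGD and noise covariance.** Given smooth positive probabilities $q_i(\theta)$, draw $i_t$ from $q(\theta_t)$ and take the unbiased step
$$\theta_{t+1}=\theta_t-\eta_t\frac{\nabla\ell_{i_t}(\theta_t)}{nq_{i_t}(\theta_t)}.\tag{2}$$
Ordinary SGD has $q_i=1/n$. As in [1], we work with the uncentered covariance
$$\Sigma=\frac1{n^2}\sum_i\frac{\nabla\ell_i\nabla\ell_i^\top}{q_i}.$$

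**Balanced sampling.** At a minimum, the curvature seen by a step on example $i$ is $s_i=\|g_i\|^2/(nq_i)$. These numbers satisfy $\sum_iq_is_i=S$. Sampling is *balanced* if $s_i=S$ for all $i$, that is, if $q_i\propto\|g_i\|^2$.

**Warm-up.** A *warm-up* is a deterministic schedule whose increments $\varepsilon_t=\eta_{t+1}-\eta_t$ are nonnegative and nonincreasing. A linear ramp followed by a constant rate is an example.

## 3 Alignment and sharpness reduction

**Definition 3.1 (Flattening curve).** A flattening curve $\gamma:I\to M$ is a nonconstant trajectory of the *sharpness flow* $\dot z=-\nabla_MS(z)$, reparameterized so that $S(\gamma(\eta))=2/\eta$.

**Definition 3.2 (Non-resonance).** For $z\in M$, let $e_i=g_i/\|g_i\|$ and $c_{ij}=\langle e_i,e_j\rangle$. The point $z$ is *non-resonant* if the graph on $[n]$ with edges $\{c_{ij}\ne0\}$ is connected, and $c_{ij}\notin\{0,\pm\frac12\}$ for at least one pair $i\ne j$.

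For example, consider the two-layer networks $\sum_k\pm\phi(b_k^\top x)$ of [1], with $\phi$ smooth and $\phi'>0$. Here $c_{ij}$ is the cosine between $x_i$ and $x_j$ times a factor in $(0,1]$. If no two inputs are orthogonal and some pair has absolute cosine below $1/2$, then every point of $M$ is non-resonant.

**Theorem 3.3 (Warm-up dynamics).** *Let $\gamma$ be a flattening curve of non-resonant points on a compact interval $I$. Define its imbalance by*
$$\kappa=\max_{\eta\in I,\ i\in[n]}\Big|\frac{s_i(\gamma(\eta))}{S(\gamma(\eta))}-1\Big|.$$
*There are $c,C>0$ with the following property. Run (2) with any warm-up in $I$ from a point with $\mathcal L(\theta_0)>0$, and put*
$$\Delta^2=\|\theta_0-\gamma(\eta_0)\|^2+\varepsilon_0\log\big(2+1/\mathcal L(\theta_0)\big)+\kappa^2 .$$
*If $\delta\in(0,1)$ and $\Delta\le c\delta$, then with probability at least $1-\delta$ the iterates converge to a global minimum, and for all $t\ge0$,*
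$$\|\theta_t-\gamma(\eta_t)\|+\big|S(\theta_t)-2/\eta_t\big|\le C\Delta/\delta,\tag{3}$$
$$\Big\|\sum_{s<t}\big[\Sigma(\theta_s)-2\mathcal L(\theta_s)G(\theta_s)\big]\Big\|\le C\Delta/\delta,\qquad \sum_{s<t}\mathcal L(\theta_s)\ge c(\eta_t-\eta_0)-C\Delta/\delta.\tag{4}$$

The second inequality in (4) shows that the first compares two quantities of order one.

The constants depend only on $n,p,I$ and on two kinds of bounds:

- upper bounds for finitely many derivatives of $f_i$ and $q_i$ in a tube of fixed radius around $\gamma$;
- lower bounds along $\gamma$ for $q_i$, $\|\nabla_MS\|$, the Gram matrix of the $g_i$, and the spectral gap in Lemma A.3.

In particular, they are uniform under small perturbations of a balanced model. We do not claim that they are dimension-free.

**Corollary 3.4 (Linear warm-up).** *In Theorem 3.3, let $\kappa=0$, $I=[\eta_0,\bar\eta]$ and $\eta_t=\eta_0+(\bar\eta-\eta_0)\min\{t/T,1\}$. Suppose $\|\theta_0-\gamma(\eta_0)\|\le T^{-1/2}$ and $\mathcal L(\theta_0)\ge T^{-k}$ for a fixed $k$. Then $\Delta=O(\sqrt{\log T/T})$.*

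This follows from $\varepsilon_0=(\bar\eta-\eta_0)/T$. In words, one takes a trained model, sets the learning rate to $2/\operatorname{tr}G$, and raises it linearly. The rate is optimal up to the logarithm. A step at distance $\rho$ from $M$ moves only $O(\rho^2)$ along $M$ (Lemma A.2), so crossing $\gamma$ in $T$ steps forces $\rho\ge cT^{-1/2}$ at some time.

**The mechanism.** The following description is informal. Write $\theta=z+w$ with $z\in M$ and $w\in N_z$. For balanced sampling and $\eta S=2$, a step maps $w$ to $w-2\langle e_i,w\rangle e_i$ to first order. This is a reflection. Random reflections preserve $\rho=\|w\|$ and make $w$ isotropic in $N_z$, which gives (1).

With $h=\eta S(z)-2$, the averaged dynamics are
$$\frac{d\rho^2}{dt}=\frac{2h}{n}\rho^2,\qquad \frac{dz}{dt}=-\frac{\eta\rho^2}{2n}\nabla_MS(z).$$
Excess sharpness increases the noise, and the noise then lowers the sharpness. To leading order, this system conserves
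$$\rho^2+2\|z-\gamma(\eta)\|^2+\varepsilon\,a(\eta)\log(1/\rho^2),\qquad a(\eta)=\frac{4n}{\eta^3\|\nabla_MS(\gamma(\eta))\|^2}.\tag{5}$$
The proof corrects (5) into a supermartingale. Non-resonance makes the cubic terms average to zero, which is needed to control the errors over the whole warm-up.

Full-batch gradient descent remains linearly stable up to $\eta=2/\lambda_{\max}(G)$. Between $2/\operatorname{tr}G$ and this value, the instability is due to sampling alone.

## 4 Warm-up from an arbitrary initialization

A slow ramp through the stable range makes the loss exponentially small and delays the escape. This is why $\log(1/\mathcal L)$ appears in $\Delta$, and why Corollary 3.4 starts at the threshold. A schedule that slows down removes this restriction, at the cost of exponential time:
$$\eta_t=\min\{\nu\log(t+2),\ \bar\eta\}.\tag{6}$$

**Theorem 4.1 (Logarithmic warm-up).** *Let sampling be balanced and $\mathcal L(\theta_0)>0$. Suppose that gradient flow from $\theta_0$ converges to $z^\circ\in M$, that no $g_i$ vanishes on the way, and that all $c_{ij}(z^\circ)\neq0$. Let $\gamma$ be a flattening curve of non-resonant points on $[2/S(z^\circ),\bar\eta]$ starting at $z^\circ$. Then for every $r>0$, with probability tending to one as $\nu\to0$, SGD with schedule (6) converges to a global minimum within distance $r$ of $\gamma(\bar\eta)$.*

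## 5 How SGD finds the flattest minima

Let the parameter $\theta=W$ be a block-diagonal matrix, each block having at least as many columns as rows. Let
$$f_i(W)=\langle A_i,WW^\top\rangle,$$
where the $A_i$ are symmetric and have the block structure of $WW^\top$. This class contains three standard models.

1. *Diagonal linear networks*, with predictor $F=\alpha^{\odot2}-\beta^{\odot2}\in\mathbb R^d$. Take $W=\operatorname{diag}(\alpha,\beta)$ and $A_i=\operatorname{diag}(x_i,-x_i)$.
2. *Two-layer linear networks for matrix sensing*, with $F=UV^\top\in\mathbb R^{d\times d}$ and width at least $2d$. Take $W=\binom UV$ and $A_i=\frac12\begin{pmatrix}0&x_i\\x_i^\top&0\end{pmatrix}$.
3. *Networks with quadratic activation*, $f(x)=\|U^\top x\|^2-\|V^\top x\|^2$, with at least $d$ neurons of each sign. Take $W=\operatorname{diag}(U,V)$ and $A_i=\operatorname{diag}(x_ix_i^\top,-x_ix_i^\top)$.

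**Assumption 5.1.** We have $n\ge3$, and:

- (i) There is an orthogonal $J$ with $JA_iJ^\top=-A_i$ for all $i$.
- (ii) The $A_i$ are linearly independent and $\sum_iA_i^2\succ0$.
- (iii) For distinct $i,j,k$, the matrices $A_iA_j+A_jA_i$ and $A_iA_k+A_kA_i$ are linearly independent modulo the span of $A_i^2,A_j^2,A_k^2$.

Let $d\ge5$ and $n\ge3$. For inputs with a joint density, the assumption holds almost surely in the three models when $n\le d$, $n\le d^2$ and $d\le n\le d(d+1)/2$, respectively. It also holds in model 1 for any linearly independent $\pm1$ inputs, and almost surely in model 2 for $n\le d^2$ independent Haar orthogonal inputs. Appendix C.2 verifies these claims.

Let $S_*$ be the minimum of $S$ over all zero-loss parameters.

**Theorem 5.2 (Globally flattest minima).** *Suppose Assumption 5.1 holds and sampling is balanced. For Lebesgue-almost every $\theta_0$, gradient flow converges to a point $z^\circ\in M$, and the sharpness flow from $z^\circ$ exists for all time. Let $S_\infty<S(z^\circ)$ be the limit of $S$ along it.*

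- *(a) Theorems 3.3 and 4.1 apply to this trajectory for every $\bar\eta\in(2/S(z^\circ),\,2/S_\infty)$.*
- *(b) $S_\infty=S_*$ for almost every label vector $y$. For diagonal linear networks this holds for every $y$.*

*Thus, in the cases of (b), let $2/S(z^\circ)<\bar\eta<2/S_*$. As $\nu\to0$, SGD with schedule (6) converges with probability tending to one to a global minimum $\theta_\infty$, and $S(\theta_\infty)\to2/\bar\eta$ in probability.*

Beyond $2/S_*$ no global minimum is linearly stable. Warm-up therefore reaches the whole range of learning rates that stability analysis allows.

**Corollary 5.3 (Recovery).** *Let $d\ge5$ and $n\ge3$. In each case below, for almost every $\theta_0$ and every $r>0$, there is a peak rate $\bar\eta$ such that $F(\theta_\infty)$ is within $r$ of the stated target with probability tending to one as $\nu\to0$.*

- *(a) Ordinary SGD on model 1 with linearly independent $\pm1$ inputs and any labels. The target is the set of minimum $\ell_1$-norm interpolators. For uniformly random signs with $Cs\log(ed/s)\le n\le d/2$ and labels from an $s$-sparse $F^*$, this set is $\{F^*\}$ with probability at least $1-2e^{-cn}-2^{-d/2}$.*
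- *(b) Ordinary SGD on model 2 with $n\le d^2$ Haar orthogonal inputs and almost every $y$. The target is the set of minimum nuclear norm interpolators.*
- *(c) Balanced SGD on model 2 with standard Gaussian inputs, labels from a rank-$k$ matrix $F^*\ne0$, and $Ckd\le n\le d^2/2$. With probability at least $1-Ce^{-cn}$ over the inputs, the target is $F^*$.*

Here $c,C$ are absolute. By contrast, small-step gradient descent from a large initialization fails to recover sparse and low-rank targets at such sample sizes [7,8].

## 6 Concluding remark

At the stability threshold, balanced SGD produces noise of the shape (1) and controls its size. A rising learning rate then has the same implicit bias as label noise. We have not treated larger batches, or uniform sampling with very unequal gradient norms. The critical steps are then no longer isometries, and the behavior may differ. The dependence of our constants on the dimension is also open.

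# Appendix

## A Proofs of Section 3

Write $P_i=e_ie_i^\top$ and $R_i=I-2P_i$.

### A.1 Invariants of the reflections

**Lemma A.1.** *Let $z$ be non-resonant. A quadratic form on $N_z$ invariant under all $R_i$ is a multiple of $\|w\|^2$. An invariant cubic form is zero.*

*Proof.* A nonzero invariant subspace contains some $w$ with $\langle w,e_i\rangle\ne0$ for some $i$. It then contains $w-R_iw$, hence $e_i$, and hence every $e_j$ by connectivity. So the reflections act irreducibly. The eigenspaces of an invariant quadratic form are invariant, which proves the first claim.

Let $T$ be an invariant symmetric trilinear form. Call a unit vector $e$ a *root* if the reflection in $e$ preserves $T$, and put $b_e=T(e,e,\cdot)$. For a root, $T(e,e,e)=0$ and $T(e,u,u')=0$ whenever $u,u'\perp e$. Therefore
$$T(e,x,x')=\langle x,e\rangle b_e(x')+\langle x',e\rangle b_e(x).\tag{7}$$
For roots $e,e'$ this gives $b_{e'}(e)=2\langle e,e'\rangle b_e(e')$, and the same holds with $e,e'$ exchanged. Hence
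$$b_e(e')=0\quad\text{unless}\quad\langle e,e'\rangle=\pm\tfrac12.\tag{8}$$

Relabel so that $c_{12}\notin\{0,\pm\frac12\}$. By (7) and (8),
$$T(e_1,e_2,\cdot)=c_{12}b_{e_1}=c_{12}b_{e_2},$$
so $b_{e_1}=b_{e_2}=:b$. The vector $e=R_2e_1$ is also a root, and $b_e=b\circ R_2=b$ because $b(e_2)=0$.

Suppose $b(e_k)\ne0$. Then (8) forces each of $c_{1k}$, $c_{2k}$ and $c_{1k}-2c_{12}c_{2k}$ to equal $\pm\frac12$. This gives $c_{12}\in\{0,\pm1\}$, which is impossible. Thus $b=0$, and $T(e_1,\cdot,\cdot)=0$ by (7). The subspace $\{x:T(x,\cdot,\cdot)=0\}$ is invariant and nonzero, so $T=0$. ∎

### A.2 One step of SGD

Near a compact part of $M$, the nearest-point projection $\pi$ onto $M$ is smooth. Put $z=\pi(\theta)$, $w=\theta-z$ and $\rho=\|w\|$. Then $c\rho^2\le\mathcal L(\theta)\le C\rho^2$.

A prime denotes the value after one step, and $\mathbb E_t$ is expectation given the past. The quantities $g_i,e_i,s_i,q_i$ and the tangent projection $P_T$ are evaluated at $z$ unless an argument is shown. Define
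$$h_i=\eta s_i-2,\qquad h=\sum_iq_ih_i=\eta S(z)-2 .$$

**Lemma A.2.** *For small $\rho$ and bounded $\eta\geq0$, a step on example $i$ satisfies*
$$w'=(I-\eta s_iP_i)w+O(\eta\rho^2),\qquad z'-z=O(\eta\rho^2),\tag{9}$$
$$\rho'^2-\rho^2=h_i(2+h_i)\langle e_i,w\rangle^2+\eta\chi_i(w)+O(\eta\rho^4),\tag{10}$$
*where $\chi_i$ is a cubic form depending smoothly on $(z,\eta)$. Moreover,*
$$\mathbb E_t[z'-z]=-\frac\eta n\sum_i\langle g_i,w\rangle P_T\nabla^2f_i(z)w+O(\rho^3).\tag{11}$$

*Proof.* We have $r_i(\theta)=\langle g_i,w\rangle+O(\rho^2)$ and $g_i(\theta)=g_i+\nabla^2f_i(z)w+O(\rho^2)$. Hence $v=\theta'-z$ satisfies
$$v=(I-\eta s_iP_i)w+O(\eta\rho^2),\qquad P_Tv=-\frac{\eta\langle g_i,w\rangle}{nq_i}P_T\nabla^2f_i(z)w+O(\eta\rho^3).$$
The map $\pi$ is constant on normal fibers, and $D\pi(z)=P_T$. So
$$\pi(z+v)=z+P_Tv+O(\|v\|\,\|P_Tv\|).$$
This proves (9). Since $q_i(\theta)=q_i+O(\rho)$, it also proves (11).

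Finally, $\rho'^2-\rho^2$ is smooth in $(z,w,\eta)$ and vanishes at $\eta=0$. Its Taylor expansion in $w$ begins with
$$\|(I-\eta s_iP_i)w\|^2-\|w\|^2=h_i(2+h_i)\langle e_i,w\rangle^2 .$$
This gives (10). ∎

For the rest of this appendix, put $\varepsilon=\eta'-\eta$ and
$$\omega=\rho+\|z-\gamma(\eta)\|+\kappa+\sqrt\varepsilon .$$
We assume $\omega\le\bar\omega$ for a small constant $\bar\omega$. Then $z$ is non-resonant, since that condition is open. Also $h_i=O(\omega)$, and (9) gives
$$w'=R_iw+O(\omega\rho),\qquad h_i'-h_i=O(\omega^2),\qquad \omega'\le C\omega .$$
In particular $\rho/2\le\rho'\le2\rho$, so the iterates do not land on $M$.

**Lemma A.3 (Averaging).** *Let $\varphi$ be a form of degree $k\in\{2,3\}$ on $N_z$, depending smoothly on $(z,\eta)$. Put $\bar\varphi(w)=(\operatorname{tr}\varphi/n)\|w\|^2$ if $k=2$, and $\bar\varphi=0$ if $k=3$. There is a smooth family of forms of degree $k$ whose value $\psi=\psi_{z,\eta}(w)$ satisfies*
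$$\mathbb E_t[\psi']-\psi=\bar\varphi(w)-\varphi(w)+O(\omega\rho^k),\qquad|\psi|+|\psi'|=O(\rho^k).$$

*Proof.* Give the forms of degree $k$ the $L^2$ inner product of the unit sphere of $N_z$. The operator $\mathcal T\psi=\sum_iq_i\,\psi\circ R_i$ is self-adjoint, and
$$\langle\psi,(I-\mathcal T)\psi\rangle=\tfrac12\sum_iq_i\|\psi-\psi\circ R_i\|^2 .$$
So the kernel of $I-\mathcal T$ consists of the invariant forms. By Lemma A.1, this kernel has constant dimension and $\bar\varphi$ is the projection of $\varphi$ onto it.

By compactness, $I-\mathcal T$ has a uniform spectral gap near $\gamma$. Hence the solution of $(I-\mathcal T)\psi=\varphi-\bar\varphi$ orthogonal to the kernel is smooth in $(z,\eta)$. Extend it to $\mathbb R^p$ by projecting onto $N_z$. The estimates for $w'$, $z'$, $\eta'$ and $q_i(\theta)$ then give $\mathbb E_t[\psi']=(\mathcal T\psi)(w)+O(\omega\rho^k)$. ∎

We apply this lemma entrywise to vector- and matrix-valued forms. For $k=2$, the bar replaces $ww^\top$ by $(\rho^2/n)(I-P_T)$.

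**Lemma A.4 (Corrected variables).** *There are functions $\mathcal E=\rho^2(1+O(\omega))$ and $\hat z=z+O(\rho^2)$ of $(\theta,\eta)$ such that*
$$\mathbb E_t[\mathcal E'-\mathcal E]=\frac{2h}n\rho^2+O(\omega^2\rho^2),\qquad \mathcal E'-\mathcal E=O(\omega\rho^2),\tag{12}$$
$$\mathbb E_t[\hat z'-\hat z]=-\frac{\eta\rho^2}{2n}\nabla_MS(z)+O(\omega\rho^2),\qquad\hat z'-\hat z=O(\rho^2).\tag{13}$$

*Proof.* By (10),
$$\mathbb E_t[\rho'^2-\rho^2]=\sum_ih_i\varphi_i(w)+\varphi_0(w)+O(\omega^2\rho^2),$$
where $\varphi_i=2q_i\langle e_i,w\rangle^2$ and $\varphi_0=\eta\sum_iq_i\chi_i$. Let $\psi_i,\psi_0$ be the corresponding forms from Lemma A.3, and put
$$\mathcal E=\rho^2+\sum_ih_i\psi_i+\psi_0 .$$
Since $\bar\varphi_i=2q_i\rho^2/n$, $\bar\varphi_0=0$ and $h_i'-h_i=O(\omega^2)$, we obtain (12).

Because $\nabla S=\frac2n\sum_i\nabla^2f_i\,g_i$, the average of the quadratic form in (11) is
$$-\frac{\eta\rho^2}{n^2}\sum_iP_T\nabla^2f_i\,g_i=-\frac{\eta\rho^2}{2n}\nabla_MS .$$
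Adding its corrector to $z$ defines $\hat z$ and gives (13). ∎

### A.3 Proof of Theorem 3.3

**Step I: Cancellation of the leading drift.** Put $u=\nabla_MS(\gamma(\eta))$, $D=\hat z-\gamma(\eta)$ and $m=\rho^2+\varepsilon$. With $a$ as in (5), define
$$\mathcal V=\mathcal E+2\|D\|^2+\varepsilon a(\eta)\log(1/\mathcal E)+\kappa^2 .$$
For small $\bar\omega$ we have $\log(1/\mathcal E)\ge1$, so $m\le\omega^2\le C\mathcal V$.

By Definition 3.1, $d\gamma/d\eta=-2u/(\eta^2\|u\|^2)=-\eta au/(2n)$. Thus (13) gives
$$\mathbb E_t[D'-D]=-\frac\eta{2n}(\rho^2-a\varepsilon)u+O(\omega m),\qquad D'-D=O(m).$$
Both $z$ and $\gamma(\eta)$ lie on $M$, so their difference is tangent up to $O(\omega^2)$. Since $\eta S(\gamma(\eta))=2$, it follows that $h=\eta\langle u,D\rangle+O(\omega^2)$. Therefore
$$\mathbb E_t\big[2\|D'\|^2-2\|D\|^2\big]=-\frac{2h}n(\rho^2-a\varepsilon)+O(\omega^2m).\tag{14}$$
By (12), $\log(\mathcal E'/\mathcal E)$ is $O(\omega)$ and has conditional mean $2h/n+O(\omega^2)$. Since $a(\eta')=a(\eta)+O(\varepsilon)$,
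$$\mathbb E_t\big[\varepsilon a(\eta')\log(1/\mathcal E')-\varepsilon a(\eta)\log(1/\mathcal E)\big]=-\frac{2h}na\varepsilon+O(\varepsilon\mathcal V).\tag{15}$$
The leading terms of (12), (14) and (15) sum to zero. Each of the three increments is $O(\omega\mathcal V)$ pathwise. Replacing $\varepsilon$ by the next increment $\varepsilon'\le\varepsilon$ can only lower the new value. We conclude that
$$\mathcal V'\le(1+\zeta)\mathcal V,\qquad|\zeta|\le C\omega,\qquad\mathbb E_t\zeta\le Cm .$$

**Step II: A supermartingale.** Let $B=S(\hat z)-\eta$, which is bounded. By (13) and the lower bound on $\|\nabla_MS\|$,
$$\mathbb E_t[B'-B]\le-cm,\qquad|B'-B|\le Cm.\tag{16}$$
Put $\mathcal U=\mathcal Ve^{KB}$. When $Km\le1$,
$$\mathbb E_t\,\mathcal U'\le\big[1+(C-cK+CK\omega+CK^2\omega^2)m\big]\,\mathcal U .$$
Choose $K$ large and then $\bar\omega$ small. This yields
$$\mathbb E_t\,\mathcal U'\le(1-m)\,\mathcal U.\tag{17}$$

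**Step III: Tracking and convergence.** Initially $\omega\le C\Delta$. Since $\mathcal L\le C\rho^2$, we also have $\mathcal V_0\le C\Delta^2$. Let $R=C_1\Delta/\sqrt\delta$ with $C_1$ large, and let $\sigma$ be the first time at which $\mathcal V_t>R^2$. If the constant in $\Delta\le c\delta$ is small enough, then $\omega_t\le CR\le\bar\omega$ for all $t\le\sigma$. Optional stopping in (16) and (17) gives
$$\mathbb P(\sigma<\infty)\le\frac{C\Delta^2}{R^2}\le\frac\delta2,\qquad\mathbb E\sum_{t<\sigma}\rho_t^2\le C,\qquad\mathbb E\sum_{t<\sigma}\omega_t^2\rho_t^2\le C\Delta^2.\tag{18}$$

On $\{\sigma=\infty\}$, the bound $\omega_t\le CR$ implies (3). On this event $\sum_t\rho_t^2<\infty$ almost surely. So $\rho_t\to0$, and $z_t$ converges by (9). Hence $\theta_t$ converges to a point of $M$.

Also, (9) gives $|S(z_t)-S(z_0)|\le C\sum_{s<t}\mathcal L(\theta_s)$. With $\omega_t\le CR$, this proves the second part of (4).

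**Step IV: Alignment.** We have $\Sigma(\theta)-2\mathcal L(\theta)G(\theta)=\varphi(w)+O(\rho^3)$, where
$$\varphi(w)=\frac1{n^2}\sum_i\frac{\langle g_i,w\rangle^2}{q_i}g_ig_i^\top-(w^\top Gw)\,G .$$
Its average is
$$\bar\varphi=\frac{\rho^2}{n^2}\sum_i(s_i-S)g_ig_i^\top=O(\omega\rho^2).$$
By Lemma A.3, for $t\le\sigma$ the first sum in (4) equals
$$\psi_0-\psi_t+\sum_{s<t}\big(\psi_{s+1}-\mathbb E_s\psi_{s+1}\big)+O\Big(\sum_{s<t}\omega_s\rho_s^2\Big),$$
where subscripts now denote time.

The boundary terms are at most $C(\sum_{s<\sigma}\rho_s^4)^{1/2}$. The martingale has total variance at most $C\,\mathbb E\sum_{s<\sigma}\rho_s^4\le C\Delta^2$. By Cauchy–Schwarz and (18), $\mathbb E\sum_{s<\sigma}\omega_s\rho_s^2\le C\Delta$. Doob's inequality now bounds the expected supremum over $t\le\sigma$ by $C\Delta$. Markov's inequality gives the first part of (4), outside a further event of probability $\delta/2$. ∎

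## B Proof of Theorem 4.1

Extend $\gamma$ slightly backward, keeping it non-resonant, and fix $\delta>0$. We choose small numbers $b_2\gg b_1\gg b_0$ in this order, and then let $\nu\to0$. Let $t_1$ be the first time at which $\eta_tS(z^\circ)\ge2-b_2$. It grows exponentially in $1/\nu$.

**Step I: Reaching the manifold.** At some finite time $\tau_0$, gradient flow is within $b_0/2$ of $z^\circ$ and still has positive loss. Let $t_0$ be the first time at which $\sum_{s<t}\eta_s\ge\tau_0$. Then $t_0=O(1/\nu)$, so $\eta_{t_0}\to0$. By Fact D.1, with probability tending to one,
$$\|\theta_{t_0}-z^\circ\|\le b_0,\qquad \rho_{t_0}\ge\rho_*,$$
where $\rho_*>0$ does not depend on $\nu$.

**Step II: The iterates stay near $z^\circ$.** Let $t_0\le t<t_1$ and $\|\theta_t-z^\circ\|\le b_1$. Balance and (10) give
$$\mathbb E_t[\rho'^2-\rho^2]=-\eta\big(2-\eta S(z)\big)w^\top G(z)w+O(\eta\rho^3)\le-cb_2\eta\rho^2 .$$
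By (9), for a small constant $c'$ the process
$$\rho_t^2+c'b_2\sum_{s=t_0}^{t-1}\|z_{s+1}-z_s\|$$
is a nonnegative supermartingale until time $t_1$ or the exit from this ball. It starts at most at $b_0^2$. At an exit, $\rho_t+\sum_s\|z_{s+1}-z_s\|\ge b_1-2b_0$. So for small $b_0$, the probability of an exit by time $t_1$ is at most $\delta$. From now on we work on the event that there is no exit.

**Step III: The loss decays at most exponentially.** Let $\beta_t=|1-\eta_tS(z^\circ)|$. By (9), $\rho'\ge(\beta_t-Cb_1)\rho$. This bound is useless near $\beta_t=0$, where a step is almost a projection, so we treat that window separately.

Evaluate $e_i$ and $P_i$ at $z^\circ$. Choose $\lambda\in(0,\frac12]$ such that $2\lambda\le\min_{i,j}|c_{ij}|$ and $\max_i\|(I-P_i)v\|\ge\lambda\|v\|$ for all $v$. Call a step on example $i$ *good* if $\|(I-P_i)w\|\ge\lambda\rho$. Each step is good with conditional probability at least $\min_iq_i(\theta_t)\ge c$.

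Fix $\beta_*\ll\lambda^2$, depending only on the model near $z^\circ$, and require $b_1\ll\beta_*$. In the window $\beta_t\le\beta_*$ we have $w'=(I-P_i)w+O(\beta_*\rho)$. After a good step in this window,
$$\rho'\ge\lambda\rho/2,\qquad|\langle w',e_i\rangle|\le\lambda\rho'/2 .$$
If the next step, on example $j$, were not good, we would have
$$|\langle w',e_i\rangle|\ge\big(|c_{ij}|\sqrt{1-\lambda^2}-\lambda\big)\rho'>\lambda\rho'/2 ,$$
a contradiction. So after one good step, all remaining steps in the window are good.

The window begins with a run of steps having $\beta_t\ge\beta_*/2$, and the length of this run diverges as $\nu\to0$. Outside an event of vanishing probability, one of these steps is good. Then $\rho_{t+1}\ge c\rho_t$ for all $t_0\le t<t_1$, and hence
$$\log\big(2+1/\mathcal L(\theta_{t_1})\big)\le C\big(t_1+\log(1/\rho_*)\big).$$

**Step IV: Conclusion.** The schedule (6) is a warm-up with $\varepsilon_{t_1}\le\nu/t_1$. Also $\|\theta_{t_1}-\gamma(\eta_{t_1})\|\le Cb_2$. Apply Theorem 3.3 from time $t_1$, where $\Delta^2\le Cb_2^2+o(1)$. For small $b_2$, the iterates converge to a global minimum within $r$ of $\gamma(\bar\eta)$. The total failure probability is at most $2\delta+o(1)$, and $\delta$ was arbitrary. ∎

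## C Proofs of Section 5

### C.1 Proof of Theorem 5.2

Put $Y=WW^\top$ and $Q=\frac4n\sum_iA_i^2\succ0$. Then $g_i=2A_iW$ and $S=\langle Q,Y\rangle$, so $S$ has bounded sublevel sets. Assumption 5.1(i) gives $\operatorname{tr}A_i=0$. The $g_i$ are independent wherever $Y\succ0$. Hence $M_+=\{\mathcal L=0,\ Y\succ0\}$ is open in $M$.

**Step I: Gradient flow.** Almost every $W_0$ has $Y_0\succ0$ and positive loss. Gradient flow reads $\dot W=-\Lambda W$ with $\Lambda=\frac2n\sum_ir_iA_i$. Write $W=\Gamma W_0$, where $\dot\Gamma=-\Lambda\Gamma$ and $\Gamma(0)=I$.

Both $J\Gamma J^\top$ and $\Gamma^{-\top}$ solve $\dot X=\Lambda X$ with $X(0)=I$, so they are equal. Hence $P=\Gamma\Gamma^\top$ satisfies $JPJ^\top=P^{-1}$. Since $\Lambda^2$ commutes with $J$ and $P+P^{-1}\succeq2I$,
$$\|\nabla\mathcal L\|^2=\langle\Lambda^2,Y\rangle\ge\lambda_{\min}(Y_0)\Big\langle\Lambda^2,\frac{P+P^{-1}}2\Big\rangle\ge\lambda_{\min}(Y_0)\|\Lambda\|^2\ge c\mathcal L .$$
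Thus $\mathcal L$ decays exponentially and $-\frac d{d\tau}\sqrt{\mathcal L}\ge c\|\dot W\|$. The flow therefore converges to a zero-loss point $\Phi(W_0)$. Since $\operatorname{tr}\Lambda=0$, $\det Y$ is conserved. So no $g_i$ vanishes on the way, and $\Phi(W_0)\in M_+$.

By Fact D.2, $\Phi$ is a $C^1$ submersion near $M_+$. It is constant along gradient flow, whose finite-time maps are local diffeomorphisms. Hence it is a submersion on all of $\{Y\succ0\}$, and preimages of null subsets of $M_+$ are null.

**Step II: The sharpness flow.** On $M$ this flow reads
$$\dot W=-ZW,\qquad Z=2Q-\sum_i\lambda_i(W)A_i,$$
with smooth multipliers $\lambda_i$. The matrix $W$ stays bounded, and $\frac d{d\tau}\log\det Y=-4\operatorname{tr}Q$. So a trajectory from $M_+$ stays in a compact subset of $M_+$ on bounded time intervals, and exists for all time.

Since $\operatorname{tr}Z>0$ and $Y\succ0$, we have $ZW\ne0$. The trajectory is therefore a flattening curve on $[2/S(z^\circ),2/S_\infty)$.

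**Step III: Non-resonance is generic.** Since $n\ge3$, at a resonant point there are distinct $i,j,k$ with $c_{ij},c_{ik}\in\{0,\pm\frac12\}$. (If the graph is disconnected, take $i$ in a smallest component and $j,k$ outside it.)

We claim that $(c_{ij},c_{ik})$ is a submersion on $M_+$. Note that
$$\langle g_i,g_j\rangle=2\langle A_iA_j+A_jA_i,\,Y\rangle .$$
The five matrices in Assumption 5.1(iii) commute with $J$, so they are orthogonal to every $A_l$. Hence each $\dot Y$ in their span is produced by a tangent vector of $M_+$, namely $\dot W=\frac12\dot YY^{-1}W$. By (iii), such a vector can change $\langle g_i,g_j\rangle$ and $\langle g_i,g_k\rangle$ at arbitrary rates while fixing the three norms to first order. This proves the claim.

The resonant points therefore lie in finitely many submanifolds of codimension two. The points whose trajectories meet these submanifolds form a smooth image of manifolds of dimension $\dim M_+-1$, which is a null set. The sets $\{c_{ij}=0\}$ are null as well. Together with Step I, this proves (a).

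**Step IV: The limiting sharpness.** Let $W_*$ attain $S_*$, and put $Y_*=W_*W_*^\top$. Since $\langle A_i,Y-Y_*\rangle=0$,
$$\langle Z,Y-Y_*\rangle=2(S-S_*).\tag{19}$$

For diagonal linear networks all matrices are diagonal, and (19) gives
$$\frac d{d\tau}\big(\operatorname{tr}Y-\langle Y_*,\log Y\rangle\big)=-4(S-S_*).$$
The quantity in parentheses is bounded below, so $S_\infty=S_*$.

In general, Sard's theorem shows that for almost every $y$ all zero-loss points belong to $M$. The bounded trajectory then has an accumulation point $W_\infty\in M$, and converges to it by Fact D.3. Thus $Z\to Z_\infty$ with $Z_\infty W_\infty=0$. If $Z_\infty\succeq0$, then (19) gives
$$2(S_\infty-S_*)=-\langle Z_\infty,Y_*\rangle\le0,$$
as required.

Suppose instead that $Z_\infty$ has negative eigenvalues. Let $P_-$ project onto their eigenspaces, and let $\mu>0$ be the smallest of their absolute values. Choose $\tau_1$ such that $\|Z-Z_\infty\|\le\mu/4$ from then on. Since $W(\tau_1)$ has full row rank, there is a vector $v$ such that $x(\tau)=W(\tau)v$ is a nonzero element of the range of $P_-$ at time $\tau_1$.

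Put $\Psi=\|P_-x\|^2-\|(I-P_-)x\|^2$, so that $\Psi(\tau_1)>0$. While $\Psi>0$ we have $\|x\|^2\le2\|P_-x\|^2$. Then $\dot x=-Zx$ gives
$$\dot\Psi\ge2\mu\|P_-x\|^2-\tfrac\mu2\|x\|^2\ge\mu\Psi .$$
So $x$ grows exponentially, contradicting the boundedness of $W$. This proves (b). The last assertion of the theorem follows from Theorem 4.1. ∎

### C.2 Verification of Assumption 5.1

For (i), let $J$ exchange the two halves in models 1 and 3, and take $J=\operatorname{diag}(I,-I)$ in model 2.

*Inputs with a density.* Each condition in (ii) and (iii) is implied by the nonvanishing of a polynomial in the inputs, so one example for each suffices. Examples for (ii) are immediate in the stated ranges of $n$. For (iii) we make all five matrices independent. In models 1 and 2, use vectors or diagonal matrices with $x_i=\mathbf 1$, and let the first five coordinate pairs of $(x_j,x_k)$ be $(0,0),(\pm1,0),(0,\pm1)$. In model 3, use three linearly independent, pairwise non-orthogonal vectors.

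*Sign inputs.* Here $A_i^2=I$, and (iii) asks that $\mathbf 1$, $x_i\odot x_j$ and $x_i\odot x_k$ be independent. Multiplying entrywise by $x_i$ reduces this to the independence of $x_i,x_j,x_k$.

*Haar inputs.* Here $A_i^2=I/4$. Each component of the orthogonal group is a connected analytic manifold spanning $\mathbb R^{d\times d}$. So a Haar matrix avoids any fixed proper subspace almost surely. This gives (ii). Applying it to $x_j$ and then to $x_k$ shows that $I$ and the symmetric parts of $x_ix_j^\top$ and $x_ix_k^\top$ are independent, which gives (iii). ∎

### C.3 Proof of Corollary 5.3

In (a) and (b), $A_i^2$ does not depend on $i$, so uniform sampling is balanced. In the two cases, respectively,
$$S=4\|\theta\|^2\ge4\|F\|_1,\qquad S=\|U\|^2+\|V\|^2\ge2\|F\|_* .$$
Equality is attainable for every $F$. By Theorem 5.2 and compactness, $F(\gamma(\bar\eta))$ approaches the set of minimum norm interpolators as $\bar\eta\uparrow2/S_*$. Theorem 4.1 transfers this to SGD.

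For random signs, a subspace of dimension $j$ contains at most $2^j$ sign vectors. So the inputs are dependent with probability at most $2^{n-d}\le2^{-d/2}$. Fact D.4 then identifies the target.

In (c), Fact D.5 gives $F(\gamma(\bar\eta))\to F^*$ as $\bar\eta\uparrow2/S_\infty$, and Theorem 5.2(a) applies. ∎

## D Useful facts

**Fact D.1 (ODE method [21]).** Suppose the stochastic gradients are unbiased, and smooth near a gradient flow trajectory on $[0,\tau_0]$. If the largest step size tends to zero while the sum of the step sizes tends to $\tau_0$, the final iterate converges in probability to the endpoint of the trajectory.

**Fact D.2 (Limit map [22], see also [7]).** Consider a manifold of minimizers of a smooth function, on which the rank of the Hessian equals the codimension. Near it, the limit map of gradient flow is a $C^1$ retraction onto the manifold.

**Fact D.3 (Łojasiewicz's theorem).** A gradient trajectory of a real analytic function on a real analytic Riemannian manifold converges if it has an accumulation point in the manifold.

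**Fact D.4 (Sparse recovery [23, Chapter 9]).** Consider $n\ge Cs\log(ed/s)$ independent uniform sign vectors in $\mathbb R^d$. With probability at least $1-2e^{-cn}$, every $s$-sparse vector is the unique minimum $\ell_1$-norm interpolator of its measurements.

**Fact D.5 (Low-rank recovery [8, Proposition 6]).** In the setting of Corollary 5.3(c), the following holds with probability at least $1-Ce^{-cn}$. For every $W_0$ of full row rank, the sharpness flow started at the gradient flow limit of $W_0$ satisfies $UV^\top\to F^*$.
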